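\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ts}{\theta^\star}
\newcommand{\Meff}{M_{\mathrm{eff}}}
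\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\title{How Wide Must a Neural Network Be to Exploit Sparsity?\\
A Tight Width--Sample Tradeoff for Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wu, Lu, Yang and Wang showed that gradient training with weight perturbation learns a $k$-sparse Gaussian single-index model of generative exponent $s$ from $\tilde O(k^{s})$ samples. Their network has $d$ neurons, although logarithmic width suffices for their dense rate. We ask whether this width is necessary, and how much of it perturbation can replace. We study arbitrary adaptive learners with $M\le d$ neurons and $L$ perturbations per neuron, which receive unbiased gradients with Gaussian noise at the mini-batch scale. For $s\ge3$ and $k\le\sqrt d$, their optimal sample complexity is
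\[
\tilde\Theta\bigg(\frac{d\,k^{s-1}}{M+k\min\{1,ML/d\}}\bigg),
\]
provided that $k\le d^{1/3}$ or $ML\ge k^2$. Thus unlimited perturbation is worth $k$ additional neurons, and for $k\le d^{1/2-\epsilon}$ the rate $k^s$ requires width $d/k$, up to logarithms. The lower bound places no limit on computation. We prove it by showing that the posterior of the support stays spread, and then applying the fractional Kahn--Kalai theorem. The same argument determines, up to logarithms, the number of exact adaptive matrix--vector products needed for sparse PCA below the spectral threshold.
\end{abstract}

\section{Introduction}

A wide network can try many candidate features at once, and this parallel search is a common explanation for the benefit of overparametrization \cite{edelman}. A narrow network can also explore, by perturbing its weights and adapting its search to earlier gradients. To show that width is a resource in its own right, one has to rule out all such substitutes.

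Gaussian single-index models make the comparison concrete. The label depends on $z\sim\cN(0,I_d)$ only through $\ip{\ts}{z}$, and the difficulty of finding $\ts$ is governed by the generative exponent $s$ of the link \cite{damian24}. Chen, Wu, Lu, Yang and Wang \cite{chen} train $M$ neurons, averaging the gradient of each over $L$ perturbed copies of its weights. For a general signal they obtain the statistical query (SQ) rate $\tilde O(d^{s/2}\vee d)$ with $M=O(\log d)$. For a $k$-sparse signal with $k=o(\sqrt d)$ they obtain the better SQ rate $\tilde O(k^s)$, but now with $M=d$.

The extra neurons come from a cover of the sparse prior. Section~5.1 of \cite{chen} first considers perturbations drawn from the prior itself and estimates that they need $dk^{s-2}$ samples. It then removes the excess factor $d/k^2$ by giving every coordinate its own neuron. This leaves room for a better perturbation scheme, perhaps an adaptive one, that needs no such cover. We therefore ask:
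\begin{quote}
\emph{How many neurons does it take to benefit from sparsity, and how many of them can weight perturbation replace?}
\end{quote}

\subsection{Contributions}

We answer both questions in a stochastic first-order oracle model. The learner may choose its activations, losses, perturbations, batch sizes and update rule freely and adaptively.

\begin{theorem}[Informal]
Let $s\ge3$, $k\le\sqrt d$ and $M\le d$, and suppose that $k\le d^{1/3}$ or $ML\ge k^2$. With $M$ neurons and $L$ perturbations per neuron, the optimal sample size for recovering every $k$-sparse signal is
\[
\tilde\Theta\big(dk^{s-1}/\Meff\big),\qquad \Meff=M+k\min\{1,ML/d\}.
\]
For $s=2$ the same holds for all $k\le \sqrt d$ and all $L$, with $\Meff=M+k$.
\end{theorem}

The main points are the following.
\begin{enumerate}
\item \emph{Width is necessary.} For $k\le d^{1/2-\epsilon}$, the rate $\tilde O(k^s)$ requires $M=\tilde\Omega(d/k)$, however many perturbations are used. Width $d/k$ is also sufficient, in polynomial time and without perturbation.
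\item \emph{Perturbation is worth $k$ neurons.} With unlimited perturbations, the optimal rate is $dk^{s-2}$ at every width $1\le M\le k$. So the rate set aside in \cite{chen} is the best that a narrow network can achieve. Using fewer than $d/k$ perturbations per neuron changes $\Meff$ by at most a factor of two.
\item \emph{The method also applies to exact queries.} Consider a $d\times d$ Wigner matrix with a $k$-sparse spike of strength $\lambda$. For $\sqrt k\ll\lambda\ll\sqrt d$, finding the spike takes $\tilde\Theta(dk/\lambda^2)$ adaptive matrix--vector products. No noise is added to the answers in this result.
\end{enumerate}

\subsection{Related Works}

Online SGD needs about $d^{q-1}$ samples for links of information exponent $q\ge3$ \cite{benarous}. Barzilai and Shamir \cite{barzilai} prove such lower bounds for unmodified SGD. Smoothing \cite{damian23} and averaged Langevin dynamics \cite{wei} reach $d^{q/2}$, and label transformations replace $q$ by the generative exponent \cite{damian24,chen}. For sparse signals, Vural and Erdogdu \cite{vural} match correlational SQ bounds by pruning, and \cite{chen} matches the general SQ bound. The lower bounds in these works either concern one update rule or do not depend on the width.

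Tradeoffs between width and other resources have been studied for sparse parities \cite{edelman,singh}. Dudeja and Hsu \cite{dudeja} prove tradeoffs between memory, passes and samples for tensor PCA and related problems. Our learners have unlimited memory.

The closest lower bounds are for adaptive queries to spiked models. Simchowitz, El Alaoui and Recht \cite{simchowitz} treat matrix--vector queries for a dense spike, and we borrow their idea of truncating the likelihood ratio of an adaptive algorithm. A recent preprint \cite{spherical} treats adaptive contractions of an order-three tensor with a uniform spike. For sparse planted structures, tight bounds are known for entry queries \cite{racz}. Rashtchian, Woodruff, Ye and Zhu \cite{rashtchian} derive matrix--vector lower bounds from communication complexity, which applies to queries of bounded precision. Celentano, Montanari and Wu \cite{celentano} treat a constant number of products interleaved with coordinatewise maps. We know of no earlier tight bound for arbitrary adaptive real-valued products and a sparse spike.

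The spread lemma is due to Frankston, Kahn, Narayanan and Park \cite{fknp}, who built on \cite{alweiss} to prove a conjecture of Talagrand \cite{talagrand}. Mossel, Niles-Weed, Sun and Zadik \cite{mossel} prove the lemma by a planting argument. We go in the other direction and apply it to a posterior. Our estimate on random sets is related to the cut-norm bounds for random submatrices in \cite{rudelson}.

\section{Problem Setup}\label{sec:setup}

We write $\ell=\log d$ and let $h_j$ be the orthonormal Hermite polynomials. The link is fixed and $d$ is large. Constants $c,C>0$ depend only on the link, and tildes hide powers of $\ell$. A vector is $k$-sparse if it has at most $k$ nonzero entries.

\paragraph{Gaussian single-index model.}
Under $\PP_\theta$, where $\theta$ is a unit vector, $z\sim\cN(0,I_d)$ and $y$ is drawn from a fixed conditional law given $x=\ip{\theta}{z}$. Under the null distribution $\QQ$, the variables $y$ and $z$ have the same marginals and are independent. Let $\cH=L^2(\QQ)$. Inner products and norms of functions are taken in $\cH$ unless stated otherwise.

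\paragraph{Generative exponent.}
Let $\zeta_j(y)=\EE[h_j(x)\mid y]$. The generative exponent $s$, written $s^\star$ in \cite{chen}, is the least $j\ge1$ with $\zeta_j\ne0$.

\begin{assumption}\label{asp:link}
We have $2\le s<\infty$. The likelihood ratio $\cL_\theta=\mathrm d\PP_\theta/\mathrm d\QQ$ lies in $\cH$, so that $\cL_\theta=1+\sum_{j\ge s}\zeta_j(y)h_j(\ip{\theta}{z})$, and $\sum_{j\ge s}(j+1)\|\zeta_j\|^2<\infty$.
\end{assumption}

The last condition says that the likelihood ratio has a square-integrable derivative in $x$. It holds for bounded Lipschitz link functions with additive Gaussian noise, such as the link $x^2e^{-x^2}$ in the experiments of \cite{chen}.

\paragraph{Networks with weight perturbation.}
Let $\bar z=(1,z)$. The gradient of a loss with respect to the bias and weights of neuron $m$ has the form $u_m(y,z)\bar z$, where $u_m$ is the back-propagated signal. Averaging over perturbed weights $w_{m,1},\dots,w_{m,L}$ preserves this form. For example, the main term in \cite{chen} is $u_m=L^{-1}\sum_l\psi(y,\ip{w_{m,l}}{z})$. We allow $u_m$ to be any function of the label and all the pre-activations.

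\begin{definition}[Learner]
An \emph{$(M,L)$-learner with $n$ samples} works in rounds. In round $t$ it chooses a batch size $B_t\in\mathbb N$ and queries $u_1,\dots,u_M\in\cH$ that together depend on $z$ through at most $ML$ linear forms. It then receives
\[
g_m=\EE_{\PP_{\ts}}[u_m(y,z)\bar z]+\xi_m,\qquad m=1,\dots,M.
\]
Its choices may depend on the link, on all earlier answers and on private randomness, subject to $\sum_tB_t\le n$. At the end it outputs a unit vector $\hat\theta$.
\end{definition}

If $ML\ge d$, the queries are unrestricted. Loss values and second-layer gradients can be read from the bias coordinate, at the cost of a constant factor in $M$.

\begin{definition}[Gradient oracle]\label{def:oracle}
A \emph{gradient oracle} is a rule for generating the errors such that, given the past, $\xi_1,\dots,\xi_M$ are jointly Gaussian and centered, and
\begin{equation}\label{eq:variance}
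\Var\Big(\sum_m c_m\ip{\xi_m}{v}\Big)\le \frac1{B_t}\Big\|\sum_mc_mu_m\Big\|^2\|v\|_2^2
\qquad\text{for all }c\in\RR^M,\ v\in\RR^{d+1}.
\end{equation}
Let $n^\star(M,L)$ be the least $n$ for which some $(M,L)$-learner achieves $|\ip{\hat\theta}{\ts}|\ge1/2$ with probability at least $2/3$, for every $k$-sparse unit vector $\ts$ and every gradient oracle.
\end{definition}

Condition \eqref{eq:variance} is the variance scale of a mini-batch average. In particular, the learner keeps the whole variance reduction that weight perturbation provides. Oracles specified by a mean and a variance bound are standard in stochastic optimization \cite{agarwal}. Unlike an SQ oracle, ours cannot bias its answers.

\begin{remark}[Scope of the model]\label{rem:scope}
Some abstraction of the noise is unavoidable if the update rule is arbitrary. An exact gradient on a batch of size one reveals the sample, after which any estimator can be run; see also \cite{abbe}. Our lower bound applies to methods whose success follows from the mean and the noise level of their gradients. It does not apply to methods that use individual samples or the non-Gaussian part of the sampling noise.
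\end{remark}

\section{Overview of Techniques}

This section is informal. Take $\ts=\theta_S:=\one_S/\sqrt k$, where $S$ is a uniformly random $k$-subset of $[d]$.

\paragraph{What a gradient reveals.}
After scaling the noise to unit variance, the main part of a gradient is $\sigma\ts+\cN(0,I_d)$. The strength $\sigma$ depends on both the query and $\ts$. Coordinates of $S$ become visible when the total energy $\sum\sigma^2$ reaches about $k$.

A neuron placed on a random coordinate collects energy $(k/d)k^{1-s}$ per sample on average, so $M$ such neurons need $dk^{s-1}/M$ samples. A neuron whose perturbations run over all coordinates adds up the contributions of $S$ coherently and collects $k$ times as much. These are the two terms of $\Meff$.

\paragraph{Why counting information is not enough.}
The difficulty is feedback, since earlier answers may help to design stronger queries. One coordinate of $S$ carries only $\log d$ nats, yet knowing it raises the energy of a coordinate query by a factor $d/k$. We must therefore control what the learner knows, in addition to how much it knows.

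\paragraph{Spread posteriors.}
We switch off the signal just before its energy exceeds $k/\ell$, up to a constant. In this stopped experiment, the joint moments of the likelihood ratios are controlled by the pairwise intersections of the supports, whatever the learner does. Moments of order $\ell$ then show that the posterior is \emph{spread}: it gives the event $A\subseteq S$ mass at most $(Ck/d)^{|A|}$, simultaneously for all sets $A$.

\paragraph{Removing the feedback.}
By the spread lemma, any family of supports with noticeable posterior mass has a member inside a random set $W$ of size $\tilde O(k)$. This set is independent of the queries. It is thus enough to bound the largest energy of a support contained in $W$, with the queries held fixed. We do so by symmetrization and contraction. The bound shows that the signal is unlikely ever to be switched off.

\section{Gradient-based Algorithm for a Given Width}

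From now on, put
\begin{equation}\label{eq:meff}
R=\begin{cases}\min\{ML,d\},&s\ge3,\\ d,&s=2,\end{cases}
\qquad\qquad \Meff=M+\frac{kR}{d}.
\end{equation}

\subsection{Algorithm Design}

Fix a label transformation $\cT$ with $|\cT|\le1$, $\EE\cT(y)=0$ and $\beta:=\sqrt s\,\EE[\cT(y)\zeta_s(y)]\ne0$. Half of the centered sign of $\zeta_s$ is one choice. For $w\in\RR^d$ define
\[
u_w(y,z)=\cT(y)\sum_{j=1}^dw_jh_{s-1}(z_j).
\]
Up to scale, this is the back-propagated signal of a neuron with activation $h_s$, averaged over perturbed weights $\pm e_j$ with coefficients $|w_j|$. Negative entries of $w$ will occur only when $h_{s-1}$ is odd. We discard the bias coordinate, and we \emph{standardize} each answer by multiplying it by the square root of its batch size.

A \emph{sweep} at $w$ evaluates $u_w$ within the budget $(M,L)$. It cuts $[d]$ into blocks of at most $L$ coordinates, queries the restriction of $w$ to each block, $M$ blocks per round, and adds the standardized answers. For $s=2$, the query $u_w=\cT(y)\ip{w}{z}$ needs just one unperturbed neuron, and we make it directly. In both cases a sweep takes at most $2d/R$ rounds.

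\begin{algorithm}[ht]
\caption{Sparse feature learning with $M$ neurons and $L$ perturbations}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\tau=\ell^{s+1}$.
\IF{$kR/d\ge M$}
\STATE Use batch size $B=\lceil4\ell^2\tau^2dk^{s-2}/\beta^2\rceil$. Start from $w=\one/\sqrt d$ if $s$ is odd, and from a uniformly random unit vector $w$ if $s$ is even.
\STATE Repeat $\lceil\ell\rceil$ times: sweep at $w$, record the result $G$, and set $w\leftarrow G/\|G\|_2$.
\ELSE
\STATE Set $B=\lceil2\ell^{s+1}\tau^2dk^{s-1}/(\beta^2M)\rceil$.
\FOR{each power of two $\kappa\le k$, repeated $\lceil\ell\rceil$ times}
\STATE Set $a=\max\{1,\lfloor d/(\kappa M)\rfloor\}$ and draw $aM$ distinct random coordinates.
\STATE Query $u_{e_j}$ for these coordinates, in $a$ rounds of batch size $\lceil B/a\rceil$. Record the standardized answers.
\ENDFOR
\ENDIF
\STATE Maximize $\ip{G}{\hat\theta}$ over recorded vectors $G$ and $k$-sparse unit vectors $\hat\theta$. Output $\hat\theta$.
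\end{algorithmic}
\end{algorithm}

The last line of Algorithm~\ref{alg:main} is the top-$k$ selection rule of \cite{chen}. When $M>d/k$, we also count as recorded every combination $\sum_mc_mG_m$ of the standardized answers of one round, where $c$ is a $k$-sparse unit vector. The last line then becomes an exhaustive search.

\subsection{Sample Complexity Analysis}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{asp:link}, let $k\le\sqrt d$ and $M\le d$. Algorithm~\ref{alg:main} is an $(M,L)$-learner with $n\le\ell^{C}dk^{s-1}/\Meff$ samples. For every $k$-sparse unit vector $\ts$ and every gradient oracle, it achieves $|\ip{\hat\theta}{\ts}|\ge1-2/\ell$ with probability $1-o(1)$. If $M\le d/k$, it runs in polynomial time, and the guarantee also holds for actual gradient averages over fresh mini-batches.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Taking $M=\lfloor d/k\rfloor$ and $L=1$ gives $n=\tilde O(k^s)$. In comparison, \cite{chen} uses $M=d$ and $L=\tilde\Omega(k^{(s+3)/2})$ for this rate.

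\section{Width Is Necessary: The Matching Lower Bound}

\subsection{Lower Bound for Gradient-based Learners}

\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumption~\ref{asp:link}, let $k\le\sqrt d/\ell^3$, and let $\ts=\one_S/\sqrt k$ for a uniformly random $k$-set $S$. There is a gradient oracle with the following property. For all $M,L\ge1$, every $(M,L)$-learner with
\[
n\le\frac{c}{\ell^{9}}\cdot\frac{dk^{s-1}}{\Meff+k^3/d}
\]
samples has $|\ip{\hat\theta}{\ts}|\le\ell\sqrt{k/d}$ with probability $1-o(1)$. Moreover, its transcript is within total variation distance $o(1)$ of its transcript under $\QQ$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The errors of this oracle depend linearly on the queries, and their conditional law does not depend on $\ts$.

\begin{corollary}[Width--sample tradeoff]\label{cor:main}
Under Assumption~\ref{asp:link}, let $k\le\sqrt d$, $M\le d$ and $k^3\le d\Meff$. Then
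\[
n^\star(M,L)=\tilde\Theta\big(dk^{s-1}/\Meff\big).
\]
The condition $k^3\le d\Meff$ holds if $k\le d^{1/3}$, or $ML\ge k^2$, or $M\ge k$, or $s=2$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, apply Theorem~\ref{thm:lower} with sparsity $\min\{k,\lfloor\sqrt d/\ell^3\rfloor\}$, which is at least $k/(2\ell^3)$. The denominator there is at most $2\Meff$.
\end{proof}

Since $\Meff+k^3/d\le M+2k$, the bound $n^\star(M,L)=\tilde\Omega(dk^{s-1}/(M+k))$ holds for every $k\le\sqrt d$ and every $L$. This gives the necessity of width $d/k$ stated in the introduction.

\begin{remark}[Dense signals]
For $k\ge\sqrt d$ the signal class contains all $\lfloor\sqrt d\rfloor$-sparse vectors. Hence $n^\star(M,L)=\tilde\Omega(d^{s/2})$ whenever $M\le\sqrt d$. At these widths, even unlimited computation cannot improve on the dense rate of \cite{chen} in our model.
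\end{remark}

\subsection{Exact Matrix--Vector Queries for Sparse PCA}

Let $X=\lambda\ts\theta^{\star\top}+H$. Here $H$ is symmetric, and its entries on and above the diagonal are independent centered Gaussians, with variance $2$ on the diagonal and $1$ elsewhere. An algorithm chooses vectors $v$ adaptively and observes $Xv$ exactly. All queries refer to the same matrix.

\begin{theorem}[Query complexity of sparse PCA]\label{thm:pca}
Let $k\le\sqrt d/\ell^3$ and $0<\lambda\le\sqrt d/\ell^3$.
\begin{enumerate}
\item[(a)] Let $\ts=\one_S/\sqrt k$ for a uniformly random $k$-set $S$. Every algorithm with at most $dk/(\ell^6\lambda^2)$ queries has $|\ip{\hat\theta}{\ts}|\le\ell\sqrt{k/d}$ with probability $1-o(1)$. It also has vanishing advantage in distinguishing $X$ from $H$.
\item[(b)] If $\lambda\ge\ell^3\sqrt k$, then $O(\ell^7dk/\lambda^2)$ nonadaptive queries suffice to achieve $|\ip{\hat\theta}{\ts}|=1-o(1)$ with probability $1-o(1)$, for every $k$-sparse unit vector $\ts$. The algorithm runs in polynomial time if $\lambda\ge\ell^3k$.
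\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pca}. For the Gaussian hidden clique problem, where $\lambda=k$, part (a) says that $\tilde\Omega(d/k)$ products are needed. Up to logarithms, this is the number of random rows one must read to meet the clique. For $\lambda\ge C\sqrt d$ the power method needs only $O(\log d)$ products. The query complexity therefore drops from $\tilde\Theta(k)$ to $O(\log d)$ within a polylogarithmic window around the spectral threshold.

\section{Conclusions and Future Directions}

For dense signals, weight perturbation lets a narrow network reach the SQ rate. For sparse signals it can replace only $k$ neurons, while the SQ rate calls for $d/k$. A large cover of the prior is thus necessary in our model, although it can be $k$ times smaller than the one in \cite{chen}.

We leave three questions unresolved. First, our bounds differ by the factor $k^3/(d\Meff)$ when this factor exceeds one. That happens only if $s\ge3$, $k>d^{1/3}$, $M<k$ and $ML<k^2$. Second, we do not know whether the drop in Theorem~\ref{thm:pca} occurs exactly at $\lambda=\sqrt d$. Third, Theorem~\ref{thm:lower} is an oracle lower bound. It would be useful to identify the batch sizes and gradient precisions for which it carries over to actual mini-batches, subject to Remark~\ref{rem:scope}.

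\appendix

\section{Notation and Preliminaries}

The letters $S,S',S_1,\dots$ always denote $k$-subsets of $[d]$, and $\theta_S=\one_S/\sqrt k$. A \emph{$p$-random set} $W\subseteq[d]$ contains each coordinate independently with probability $p$. A maximum over $S\subseteq W$ is zero if $|W|<k$. For an orthogonal projection $\Pi$ of $\RR^d$, let $\cE_\Pi$ be conditional expectation given $(y,\Pi z)$. It is an orthogonal projection of $\cH$.

Besides textbook inequalities, we use two published results.

\begin{lemma}[Spread lemma \cite{fknp}]\label{lem:spread}
There is an absolute constant $K$ with the following property. Let $\pi$ be a probability measure on $k$-subsets of $[d]$ with $\pi\{S:A\subseteq S\}\le\delta^{|A|}$ for all $A\subseteq[d]$. If $K\delta\log(2k)\le p\le1$, then a $p$-random set contains a member of the support of $\pi$ with probability at least $1/2$.
\end{lemma}

\begin{lemma}[Vector contraction \cite{maurer}]\label{lem:contraction}
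Let $\mathcal V$ be a bounded subset of a Euclidean space, and let $J_1,J_2,\dots$ be finitely many disjoint sets of coordinates. Suppose that $|\psi_i(v)-\psi_i(v')|\le\rho\|v_{J_i}-v'_{J_i}\|_2$ for all $v,v'\in\mathcal V$. Then, for independent uniform signs,
\[
\EE\sup_{v\in\mathcal V}\sum_i\epsilon_i\psi_i(v)\le\sqrt2\,\rho\;\EE\sup_{v\in\mathcal V}\sum_i\sum_{A\in J_i}\epsilon_Av_A .
\]
\end{lemma}

We next decompose an arbitrary population gradient. For $u\in\cH$, let $u_{(j)}$ be its component of Hermite degree $j$ in $z$. Define
\begin{gather*}
\phi_\theta=\sum_{j\ge s}\sqrt j\,\zeta_j(y)h_{j-1}(\ip{\theta}{z}),\qquad
\chi_\theta=\sum_{j\ge s}\sqrt{j+1}\,\zeta_j(y)h_j(\ip{\theta}{z}),\\
D_0u=\sum_{j\ge0}\frac{u_{(j)}}{\sqrt{j+1}},\qquad
D_iu=\sum_{j\ge0}\frac{\partial_{z_i}u_{(j+1)}}{\sqrt{j+1}}\quad(1\le i\le d).
\end{gather*}
By Assumption~\ref{asp:link}, $\|\phi_\theta\|$ and $\|\chi_\theta\|$ are at most $C$. We write $\phi_S$ and $\chi_S$ when $\theta=\theta_S$.

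\begin{lemma}[Population gradient]\label{lem:gradient}
For every $u\in\cH$, we have $\sum_{i=0}^d\|D_iu\|^2\le2\|u\|^2$ and
\[
\EE_{\PP_\theta}[u\bar z]=\EE_\QQ[u\bar z]+\ip{u}{\phi_\theta}\,(0,\theta)+\big(\ip{D_iu}{\chi_\theta}\big)_{i=0}^d .
\]
If $u$ is a function of $(y,\Pi z)$, then so is every $D_iu$.
\end{lemma}

\begin{proof}
The norm bound follows from $\|D_0u\|\le\|u\|$ and $\sum_{i\ge1}\|\partial_{z_i}u_{(j+1)}\|^2=(j+1)\|u_{(j+1)}\|^2$. In the bias coordinate, $\ip{u}{\cL_\theta-1}=\ip{D_0u}{\chi_\theta}$. For $i\ge1$ and $u$ of finite degree, Gaussian integration by parts gives
\[
\ip{u}{z_i(\cL_\theta-1)}=\ip{u}{\partial_{z_i}\cL_\theta}+\ip{\partial_{z_i}u}{\cL_\theta-1}
=\theta_i\ip{u}{\phi_\theta}+\ip{D_iu}{\chi_\theta}.
\]
Assumption~\ref{asp:link} implies $z_i\cL_\theta\in\cH$, so the identity extends to all $u$ by continuity. For the last claim, expand $u$ in coordinates adapted to $\Pi$.
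\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The first branch uses $O(\ell Bd/R)$ samples and the second uses $O(\ell^2B)$. In each case this is at most $\ell^Cdk^{s-1}/\Meff$.

Write $\theta=\ts$, and let $\vartheta$ be the vector with entries $\theta_j^{s-1}$. For $i\ge1$ the function $D_iu_w$ has degree $s-2$, so it is orthogonal to $\chi_\theta$. Also $\EE_\QQ[u_wz]=0$, because $\EE\cT(y)=0$. Lemma~\ref{lem:gradient} therefore gives
\[
\EE_{\PP_\theta}[u_wz]=\beta\ip{w}{\vartheta}\,\theta .
\]
So each recorded vector has the form $G=\sigma_G\theta+\xi_G$, where $\xi_G$ is its error and $\sigma_G$ is a scalar, which we call its strength.

\paragraph{Noise.}
Consider one sweep or one coordinate query, and a fixed unit vector $v$. Under a gradient oracle, $\ip{\xi_G}{v}$ is sub-Gaussian with variance proxy $1$. This follows from \eqref{eq:variance} and $\|u_w\|\le\|w\|_2$, applied to the part of $w$ used in each round.

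For actual mini-batches, $|\cT|\le1$, H\"older's inequality and Gaussian hypercontractivity give $\|u_w\ip{v}{z}\|_{L^q(\PP_\theta)}\le(2q)^{s/2}\|w\|_2$ for $q\ge2$. Burkholder's inequality, applied to the sum over samples, then gives $\|\ip{\xi_G}{v}\|_{L^q}\le Cq^{1+s/2}$.

Take $q=10\ell$ and apply a union bound. In both cases, with probability $1-o(1)$, every sweep and every coordinate query satisfies
\begin{equation}\label{eq:noise}
\|\xi_G\|_\infty\le\tau,\qquad |\ip{\xi_G}{\vartheta}|\le\tau\|\vartheta\|_2 .
\end{equation}
In particular,
\begin{equation}\label{eq:sparse-noise}
|\ip{\xi_G}{v}|\le\tau\sqrt k\quad\text{for all $k$-sparse unit vectors }v.
\end{equation}
When $M>d/k$, we also need \eqref{eq:sparse-noise} for the combinations $\sum_mc_mG_m$. The queries of one round are orthogonal. By \eqref{eq:variance}, the bilinear form $\sum_mc_m\ip{\xi_{G_m}}{v}$ is Gaussian with variance at most $1$ for unit $c$ and $v$. A union bound over the supports of $c$ and $v$ and over $1/4$-nets bounds its supremum by $C\sqrt{k\ell}\le\tau\sqrt k$, in all rounds, with probability $1-o(1)$.

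\paragraph{Selection.}
Let $\sigma=\max_G|\sigma_G|$. By \eqref{eq:sparse-noise}, the maximum in the last line of the algorithm is at least $\sigma-\tau\sqrt k$ and at most $\sigma|\ip{\hat\theta}{\theta}|+\tau\sqrt k$. Hence
\begin{equation}\label{eq:selection}
|\ip{\hat\theta}{\theta}|\ge1-2\tau\sqrt k/\sigma .
\end{equation}
It remains to prove that $\sigma\ge\ell\tau\sqrt k$.

\paragraph{First branch.}
For $r\ge2$, every $k$-sparse unit vector satisfies $\|\theta\|_r^r\ge k^{1-r/2}$. If $s$ is odd, the first sweep has
\[
\sigma_G^2=B\beta^2\big(\|\theta\|_{s-1}^{s-1}\big)^2/d\ge B\beta^2k^{3-s}/d\ge\ell^2\tau^2k .
\]
If $s$ is even, let $\alpha=|\ip{w}{\vartheta}|/\|\vartheta\|_2\le1$. Initially $\alpha\ge1/(\ell\sqrt d)$ with probability $1-o(1)$. Suppose that this inequality holds at some sweep and that $|\sigma_G|<\tau\sqrt d$. Then $\|G\|_2\le2\tau\sqrt d$. Since $\ip{\theta}{\vartheta}=\|\theta\|_s^s$, the next value of $\alpha$ is, by \eqref{eq:noise}, at least
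\[
\frac{\sqrt B|\beta|k^{1-s/2}\alpha-\tau}{2\tau\sqrt d}\ge\ell\alpha-\frac1{2\sqrt d}\ge\frac{\ell\alpha}2 .
\]
This cannot happen $\lceil\ell\rceil$ times in a row. So some sweep has $|\sigma_G|\ge\tau\sqrt d\ge\ell\tau\sqrt k$.

\paragraph{Second branch.}
Order the entries so that $\theta_{(1)}^2\ge\theta_{(2)}^2\ge\cdots$. Then $1\le\sum_\kappa\kappa\theta_{(\kappa)}^2$, where the sum runs over the at most $\ell$ powers of two up to $k$. Hence, for some $\kappa$, there are $\kappa$ coordinates with $\theta_j^2\ge1/(\kappa\ell)$. Call them heavy.

In one repetition at this level, the number $N$ of heavy coordinates drawn is hypergeometric with mean $\mu=aM\kappa/d\ge1/2$ and variance at most $\mu$. By the Paley--Zygmund inequality, $N>\mu/2$ with probability at least $1/12$. With probability $1-o(1)$, this happens in some repetition.

If $M\le d/\kappa$, then $1/a\ge\kappa M/d$, and we use the answer for one heavy coordinate. Otherwise $M>d/k$ and $a=1$. We then use the combination with $c$ proportional to the strengths of the $N>\kappa M/(2d)$ heavy coordinates. In both cases
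\[
\sigma^2\ge B\beta^2\,\frac{\kappa M}{2d}\,(\kappa\ell)^{1-s}\ge\frac{B\beta^2Mk^{2-s}}{2d\,\ell^{s-1}}\ge\ell^2\tau^2k .
\]
Finally, if $M\le d/k$, only polynomially many vectors are recorded, and the selection step amounts to sorting their entries.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

Throughout this appendix $k\le\sqrt d/\ell^3$. With $K$ from Lemma~\ref{lem:spread}, set
\[
\delta=k/d,\qquad q=\lceil2\ell\rceil,\qquad\varepsilon=\frac1{2q},\qquad p=Ke^2\ell^2\delta .
\]
Let $W$ be a $p$-random set. For large $d$ we have $\delta k\le1$ and $p\sqrt d\le1/6$.

\subsection{Adaptive Gaussian Experiments}

Let $S$ be uniformly random. An \emph{adaptive Gaussian experiment} produces
\[
Y_t=\mu_t(S)+N_t,\qquad t=1,\dots,T.
\]
Here the $N_t$ are standard Gaussian vectors, independent of each other and of $S$. The function $\mu_t(\cdot)$ is \emph{predictable}, meaning that it is determined by $Y_1,\dots,Y_{t-1}$. Let $\mathsf P_0$ be the law of the transcript $Y=(Y_1,\dots,Y_T)$ when all means are zero, and let $\EE_0$ be the corresponding expectation.

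\begin{proposition}[Reduction to a random set]\label{prop:adaptive}
Let $0\le V_1(\cdot)\le\dots\le V_T(\cdot)$ be predictable functions. Suppose that on every transcript
\begin{align}
\sum_{t'\le t}\ip{\mu_{t'}(S)}{\mu_{t'}(S')}&\le\big(1+|S\cap S'|\big)\max\{V_t(S),V_t(S')\}\quad\text{for all }t,S,S',\label{eq:H1}\\
\EE_W\max_{S\subseteq W}\sqrt{V_T(S)}&<\sqrt\varepsilon/2.\label{eq:H2}
\end{align}
Then the law of $Y$ is within total variation distance $o(1)$ of $\mathsf P_0$. Moreover, every unit vector $\hat\theta(Y)$ satisfies $|\ip{\hat\theta}{\theta_S}|\le\ell\sqrt{k/d}$ with probability $1-o(1)$. The $o(1)$ terms depend only on $d$.
\end{proposition}

\begin{proof}
\textbf{Step 1: stopping.}
The \emph{stopped experiment} has means $\tilde\mu_t(S)=\mu_t(S)\one\{V_t(S)\le\varepsilon\}$. Let $\tilde{\mathsf P}$ be the joint law of $(S,Y)$ in this experiment. Given $S$, the density of $Y$ with respect to $\mathsf P_0$ is
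\[
\Lambda_S=\exp\sum_t\Big(\ip{\tilde\mu_t(S)}{Y_t}-\tfrac12\|\tilde\mu_t(S)\|_2^2\Big).
\]
The times at which both $V_t(S)\le\varepsilon$ and $V_t(S')\le\varepsilon$ form an initial segment. So \eqref{eq:H1} gives
\[
\sum_t\ip{\tilde\mu_t(S)}{\tilde\mu_t(S')}\le\varepsilon\big(1+|S\cap S'|\big).
\]
The product $\Lambda_{S_1}\cdots\Lambda_{S_m}$ equals the density of the experiment with means $\sum_i\tilde\mu_t(S_i)$, multiplied by $\exp\sum_{i<j}\sum_t\ip{\tilde\mu_t(S_i)}{\tilde\mu_t(S_j)}$. Since a density has mean one,
\begin{equation}\label{eq:replica}
\EE_0\prod_{i=1}^m\Lambda_{S_i}\le\exp\Big(\varepsilon\sum_{i<j}\big(1+|S_i\cap S_j|\big)\Big).
\end{equation}

\textbf{Step 2: moments of the posterior.}
Let $\nu_Y(\{S\})=\Lambda_S/\binom dk$ be the unnormalized posterior in the stopped experiment, and let $Z_A=\nu_Y\{S:A\subseteq S\}$. We claim that for $m\le q$ and $|A|=a\le k$,
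\begin{equation}\label{eq:moments}
\EE_0Z_A^m\le\delta^{am}\exp\Big(\varepsilon\tbinom m2(a+3)\Big).
\end{equation}
To see this, write $Z_A^m$ as an expectation over independent uniform sets $S_1,\dots,S_m$ and apply \eqref{eq:replica}. All the sets contain $A$ with probability at most $\delta^{am}$. Condition on this event. For $x\notin A$, let $n_j(x)$ be the number of $i<j$ with $x\in S_i$. Then
\[
\sum_{i<j}|S_i\cap S_j|=a\tbinom m2+\sum_j\sum_{x\in S_j\setminus A}n_j(x).
\]
A set $A'$ disjoint from $A$ lies in $S_j$ with conditional probability at most $\delta^{|A'|}$. Expanding the product $\prod_{x\notin A}\big(1+(e^{\varepsilon n_j(x)}-1)\one\{x\in S_j\}\big)$ therefore gives
\[
\EE\Big[\exp\Big(\varepsilon\sum_{x\in S_j\setminus A}n_j(x)\Big)\Bigm|S_1,\dots,S_{j-1}\Big]
\le\prod_{x\notin A}\big(1+\delta(e^{\varepsilon n_j(x)}-1)\big)\le e^{2\varepsilon(j-1)} .
\]
The last step uses $\varepsilon n_j(x)\le1$, $\sum_xn_j(x)\le(j-1)k$ and $\delta k\le1$. Multiplying over $j$ proves \eqref{eq:moments}.

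\textbf{Step 3: the posterior is spread.}
For $m=q$ and $a\ge1$, \eqref{eq:moments} gives $\EE_0Z_A^q\le(e\delta)^{aq}$. By Markov's inequality, $\mathsf P_0(Z_A>(e^2\delta)^a)\le e^{-aq}\le d^{-2a}$. There are at most $d^a$ sets of size $a$, so the event
\[
\mathcal G=\big\{Z_A\le(e^2\delta)^{|A|}\text{ for all nonempty }A\big\}
\]
has $\mathsf P_0(\mathcal G^c)\le2/d$.

For $m=2$ and $A=\emptyset$, \eqref{eq:moments} gives $\EE_0Z_\emptyset^2\le e^{3\varepsilon}$. Now $Z_\emptyset$ is the marginal density of $Y$ under $\tilde{\mathsf P}$. Hence this marginal is within total variation distance $O(\sqrt\varepsilon)$ of $\mathsf P_0$, and $\tilde{\mathsf P}(\mathcal G^c)=o(1)$.

\textbf{Step 4: stopping is unlikely.}
Fix $Y\in\mathcal G$ and let $\mathcal B=\{S:V_T(S)>\varepsilon\}$. Suppose that $\nu_Y(\mathcal B)\ge1/\ell$. Restrict $\nu_Y$ to $\mathcal B$ and normalize it. The result gives the event $A\subseteq S$ probability at most $(e^2\ell\delta)^{|A|}$ for every $A$. Since $\log(2k)\le\ell$, Lemma~\ref{lem:spread} shows that $W$ contains a member of $\mathcal B$ with probability at least $1/2$. This contradicts \eqref{eq:H2}. Therefore
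\[
\tilde{\mathsf P}\big(V_T(S)>\varepsilon\big)\le\tilde{\mathsf P}(\mathcal G^c)+\EE_0\big[\one_{\mathcal G}\,\nu_Y(\mathcal B)\big]\le o(1)+1/\ell .
\]
Run the original and stopped experiments with the same $S$ and the same noise. They have the same transcript whenever $V_T(S)\le\varepsilon$ in the stopped one. Their joint laws are thus within total variation distance $o(1)$. Together with Step~3, this proves the first assertion.

For the second assertion,
\[
\EE_{\tilde{\mathsf P}}\big[\one_{\mathcal G}|\ip{\hat\theta}{\theta_S}|\big]
\le\frac1{\sqrt k}\,\EE_0\Big[\one_{\mathcal G}\sum_j|\hat\theta_j|Z_{\{j\}}\Big]\le e^2\sqrt{k/d}.
\]
Markov's inequality and the same coupling finish the proof.
\end{proof}

\subsection{The Energy of Supports Inside a Random Set}

The next proposition will verify \eqref{eq:H2}. Its operator is fixed, so adaptivity plays no role.

\begin{proposition}[Energy bound]\label{prop:energy}
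Let $r\ge1$ and $F_S=\sum_{j\ge r}c_j(y)h_j(\ip{\theta_S}{z})$, where $\sum_j\|c_j\|^2\le1$. Let $\cK=\sum_t\omega_t\cK_t$ be a finite sum of operators on $\cH$, with $\omega_t\ge0$, $\sum_t\omega_t\le1$ and
\[
0\preceq\cK_t\preceq\cE_{\Pi_t},\qquad\tr\cK_t\le2M,\qquad\rank\Pi_t\le R .
\]
If $r=1$, assume that $R=d$. Then
\[
\EE_W\max_{S\subseteq W}\|\cK^{1/2}F_S\|\le C_r\,k^{-r/2}\big(\sqrt{pM}+p\sqrt R+p^2d\big).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: decomposition by support.}
For a multi-index $\alpha$, let $h_\alpha(z)=\prod_ih_{\alpha_i}(z_i)$. For a unit vector $\theta$ we have $h_j(\ip{\theta}{z})=\sum_{|\alpha|=j}\binom j\alpha^{1/2}\theta^\alpha h_\alpha(z)$. Grouping the terms by the support of $\alpha$ gives
\[
F_S=\sum_{\emptyset\ne A\subseteq S}f_A,\qquad
f_A=\sum_{j\ge r}c_j(y)k^{-j/2}\sum_{|\alpha|=j,\ \mathrm{supp}\,\alpha=A}\tbinom j\alpha^{1/2}h_\alpha(z).
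\]
The functions $f_A$ are orthogonal and do not depend on $S$. The norm of $f_A$ depends only on $b=|A|\le k$; call it $\gamma_b$. By the multinomial theorem,
\[
\gamma_b^2\le\sum_{j\ge r}\|c_j\|^2(b/k)^j\le(b/k)^r .
\]
We omit sizes with $\gamma_b=0$ and put $\bar f_A=f_A/\gamma_b$. Let $\mathcal V_b$ be the set of vectors $v=(\ip{\cK^{1/2}f}{\bar f_A})_{|A|=b}$ with $\|f\|\le1$. Since $\cK\preceq I$, each such vector has $\|v\|_2\le1$. By duality and the triangle inequality,
\begin{equation}\label{eq:by-size}
\EE\max_{S\subseteq W}\|\cK^{1/2}F_S\|\le\sum_{b=1}^k\Big(\frac bk\Big)^{r/2}\Delta_b,
\qquad\Delta_b:=\EE\sup_{v\in\mathcal V_b}\sum_{A\subseteq W,\,|A|=b}|v_A| .
\end{equation}

\textbf{Step 2: decoupling.}
Color the coordinates independently and uniformly with $b$ colors. Call a $b$-set \emph{rainbow} if it has one element of each color. A given $b$-set is rainbow with probability $b!/b^b\ge e^{-b}$. All summands in $\Delta_b$ are nonnegative, so by Jensen's inequality there is a fixed coloring for which $\Delta_b\le e^b\Psi_0$. Here
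\[
\Psi_m=\EE\sup_{v\in\mathcal V_b}\sum_{A\text{ rainbow}}p^m|v_A|\prod_{j>m}\eta_{A(j)},\qquad0\le m\le b,
\]
where $\eta_i=\one\{i\in W\}$ and $A(j)$ is the element of $A$ with color $j$.

\textbf{Step 3: removing one color at a time.}
Fix $1\le m\le b$. For a coordinate $i$ of color $m$, let $J_i$ be the family of rainbow sets with $A(m)=i$ and $A(j)\in W$ for all $j>m$. Put $\psi_i(v)=p^{m-1}\sum_{A\in J_i}|v_A|$. These functions do not depend on the variables $\eta_i$ of color $m$. With $i$ ranging over that color, symmetrization gives
\[
\Psi_{m-1}-\Psi_m\le\EE\sup_v\sum_i(\eta_i-p)\psi_i(v)\le2\,\EE\sup_v\sum_{i\in W}\epsilon_i\psi_i(v).
\]
Let $N$ be $d^{m-1}$ times the product, over $j>m$, of the number of elements of $W$ with color $j$. Then $|J_i|\le N$, so $\psi_i$ is $p^{m-1}\sqrt N$-Lipschitz in $v_{J_i}$. Also $\EE N\le d^{m-1}(pd)^{b-m}$.

Let $J=\bigcup_{i\in W}J_i$ and $Q=\sum_{A\in J}\ip{\bar f_A}{\cK\bar f_A}$. Each rainbow set belongs to $J$ with probability $p^{b-m+1}$, and $\tr\cK\le2M$. Hence $\EE Q\le2Mp^{b-m+1}$. Given $W$,
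\[
\EE_\epsilon\sup_v\sum_{A\in J}\epsilon_Av_A=\EE_\epsilon\Big\|\cK^{1/2}\sum_{A\in J}\epsilon_A\bar f_A\Big\|\le\sqrt Q .
\]
Apply Lemma~\ref{lem:contraction} given $W$, and then the Cauchy--Schwarz inequality:
\[
\Psi_{m-1}-\Psi_m\le2\sqrt2\,p^{m-1}\sqrt{\EE N\cdot\EE Q}\le4(p\sqrt d)^{b-1}\sqrt{pM}.
\]
Summing over $m$ yields
\begin{equation}\label{eq:delta}
\Delta_b\le e^b\Big(p^b\sup_{v\in\mathcal V_b}\|v\|_1+4b(p\sqrt d)^{b-1}\sqrt{pM}\Big).
\end{equation}

\textbf{Step 4: the coherent term.}
For every $b$ we have $\|v\|_1\le d^{b/2}$ on $\mathcal V_b$. For $b=1$ we claim that $\|v\|_1\le\sqrt R$. If $r=1$, then $R=d$ and there is nothing more to prove, so let $r\ge2$.

Write $\bar f_{\{i\}}=\sum_{j\ge2}\bar c_j(y)h_j(z_i)$, where $\sum_j\|\bar c_j\|^2=1$. The projection $\cE_\Pi$ preserves Hermite degree, and $\ip{h_j(z_i)}{\cE_\Pi h_j(z_{i'})}=(\Pi_{ii'})^j$. So for any signs $\varsigma_i$, the function $f=\sum_i\varsigma_i\bar f_{\{i\}}$ satisfies
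\[
\ip{f}{\cE_\Pi f}\le\sum_{j\ge2}\|\bar c_j\|^2\sum_{i,i'}|\Pi_{ii'}|^j\le\sum_{i,i'}(\Pi_{ii'})^2=\rank\Pi .
\]
Thus $\|\cK^{1/2}f\|^2\le R$. The maximum of $\|\cK^{1/2}f\|$ over the signs equals $\sup_{v\in\mathcal V_1}\|v\|_1$, which proves the claim.

Now insert \eqref{eq:delta} into \eqref{eq:by-size}. The term $b=1$ is at most $Ck^{-r/2}(p\sqrt R+\sqrt{pM})$. Since $ep\sqrt d\le1/2$, the terms with $b\ge2$ sum to at most $C_rk^{-r/2}(p^2d+\sqrt{pM})$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition on the private randomness of the learner. There are at most $n$ rounds. We pad the observations below with pure noise, so that their number and dimensions are fixed.

\paragraph{The oracle.}
Consider round $t$. Its queries are functions of $(y,\Pi_tz)$ for a projection $\Pi_t$ of rank at most $R$. Let $u_1,\dots,u_{M'}$, with $M'\le M$, be an orthonormal basis of their span. We define the answers on this basis and extend them linearly. Let $\cK_t$ be the orthogonal projection onto the span, and define
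\[
\cD:\cH\to\RR^{M'\times(d+1)},\qquad\cD f=\big(\ip{D_iu_m}{f}\big)_{m,i},\qquad\Sigma=I+\cD\cD^*.
\]
With fresh independent standard Gaussian noise $N_m$ and $N'$, generate
\[
U_m=2\sqrt{B_t}\,\ip{u_m}{\phi_S}\,\theta_S+N_m\quad(m\le M'),\qquad
U'=2\sqrt{B_t}\,\Sigma^{-1/2}\cD\chi_S+N'.
\]
The answer to $u_m$ is
\[
g_m=\EE_\QQ[u_m\bar z]+\frac{(0,U_m)+(\Sigma^{1/2}U')_m}{2\sqrt{B_t}} .
\]
By Lemma~\ref{lem:gradient}, it has the correct mean. The same formulas define the oracle for any other signal. Under $\QQ$, the means of $U_m$ and $U'$ are set to zero.

To check \eqref{eq:variance}, let $u=\sum_mc_mu_m$. The variance in question is at most
\[
\frac1{4B_t}\Big(2\|c\|_2^2\|v\|_2^2+\Big\|\sum_{i=0}^dv_iD_iu\Big\|^2\Big)\le\frac{\|u\|^2\|v\|_2^2}{B_t},
\]
by the Cauchy--Schwarz inequality and Lemma~\ref{lem:gradient}. So we have a gradient oracle. We may give the learner all of $Y_t=(U_1,\dots,U_{M'},U')$, and the $Y_t$ form an adaptive Gaussian experiment.

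\paragraph{Verifying \eqref{eq:H1}.}
Let $\cK'_t=\cD^*\Sigma^{-1}\cD$. Since $\ip{\theta_S}{\theta_{S'}}=|S\cap S'|/k$,
\[
\ip{\mu_t(S)}{\mu_t(S')}=4B_t\Big(\frac{|S\cap S'|}k\ip{\phi_S}{\cK_t\phi_{S'}}+\ip{\chi_S}{\cK'_t\chi_{S'}}\Big).
\]
By the Cauchy--Schwarz inequality, \eqref{eq:H1} holds with
\[
V_t(S)=\sum_{t'\le t}4B_{t'}\Big(\frac1k\ip{\phi_S}{\cK_{t'}\phi_S}+\ip{\chi_S}{\cK'_{t'}\chi_S}\Big).
\]

\paragraph{Verifying \eqref{eq:H2}.}
We have $\cK_t\preceq\cE_{\Pi_t}$ and $\tr\cK_t\le M$. The eigenvalues of $\cK'_t$ are $x/(1+x)$, where $x$ ranges over the eigenvalues of $\cD^*\cD$. Hence $0\preceq\cK'_t\preceq I$ and $\tr\cK'_t\le\sum_{m,i}\|D_iu_m\|^2\le2M$. The range of $\cK'_t$ lies in the span of the $D_iu_m$, which are functions of $(y,\Pi_tz)$. So $\cK'_t\preceq\cE_{\Pi_t}$ as well.

Fix a transcript and put $\omega_t=B_t/n$. After dividing $\phi_S$ and $\chi_S$ by a constant, apply Proposition~\ref{prop:energy} to $\phi_S$ with $r=s-1$ and to $\chi_S$ with $r=s$. The case $r=1$ occurs only for $s=2$, where $R=d$ by \eqref{eq:meff}. We obtain
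\[
\Big(\EE_W\max_{S\subseteq W}\sqrt{V_T(S)}\Big)^2\le\frac{Cn}{k^s}\big(pM+p^2R+p^4d^2\big)
\le\frac{C\ell^8n}{dk^{s-1}}\Big(M+\frac{kR}d+\frac{k^3}d\Big).
\]
For small enough $c$, the assumed bound on $n$ makes this less than $\varepsilon/4$. Proposition~\ref{prop:adaptive} now gives both conclusions.
\end{proof}

\section{Proof of the Result for Sparse PCA}\label{app:pca}

\begin{proof}[Proof of Theorem~\ref{thm:pca}]
(a) Condition on the randomness of the algorithm. By linearity, we may assume that it makes exactly $M\le\min\{d,dk/(\ell^6\lambda^2)\}$ orthonormal queries $v_1,\dots,v_M$. Let $\Pi_t$ be the projection onto the span of the first $t$ queries. Knowing their answers is equivalent to knowing
\[
\mathcal P_t(X)=X-(I-\Pi_t)X(I-\Pi_t).
\]
On symmetric matrices with the Frobenius inner product, the $\mathcal P_t$ are increasing, predictable orthogonal projections, and $H/\sqrt2$ is a standard Gaussian vector.

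Write $Y_t=(\mathcal P_t-\mathcal P_{t-1})(X)/\sqrt2$ in a predictable orthonormal basis of the range of $\mathcal P_t-\mathcal P_{t-1}$. Orthogonal components of a standard Gaussian vector are independent. By induction, given $S$ and the past, $(I-\mathcal P_{t-1})(H)/\sqrt2$ is therefore standard Gaussian on the range of $I-\mathcal P_{t-1}$. So the $Y_t$ form an adaptive Gaussian experiment.

For $\theta=\theta_S$ and $\theta'=\theta_{S'}$,
\begin{align*}
\sum_{t'\le t}\ip{\mu_{t'}(S)}{\mu_{t'}(S')}
&=\frac{\lambda^2}2\Big(\ip{\theta}{\theta'}^2-\ip{\theta}{(I-\Pi_t)\theta'}^2\Big)\\
&\le\lambda^2\ip{\theta}{\theta'}\ip{\theta}{\Pi_t\theta'}
\le\frac{\lambda^2}k|S\cap S'|\,\|\Pi_t\theta\|_2\|\Pi_t\theta'\|_2 .
\end{align*}
Thus \eqref{eq:H1} holds with $V_t(S)=\lambda^2\|\Pi_t\theta_S\|_2^2/k$. Apply Proposition~\ref{prop:energy} with $F_S=\ip{\theta_S}{z}$, $r=1$, $R=d$, and $\cK$ the projection onto the span of the functions $\ip{v_t}{z}$. Since $p^4d^2\le p^2d$,
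\[
\Big(\EE_W\max_{S\subseteq W}\sqrt{V_M(S)}\Big)^2\le\frac{C\lambda^2}{k^2}(pM+p^2d)
\le\frac{C\ell^4\lambda^2(M+k)}{dk}\le\frac{C}{\ell^2}<\frac\varepsilon4 .
\]
Proposition~\ref{prop:adaptive} proves (a).

\medskip
(b) Let $M=\lceil\ell^5dk/\lambda^2\rceil\le d$. Use the levels, repetitions and random coordinates of the second branch of Algorithm~\ref{alg:main}. In each repetition, split the $aM$ coordinates into $M$ groups of size $a$. For each group $A$, query $v=a^{-1/2}\sum_{j\in A}\epsilon_je_j$ with independent uniform signs, and record $Xv$. If $M>d/k$, also record the $k$-sparse unit combinations of the answers of each repetition. This makes $O(\ell^2M)$ queries.

The queries are independent of $H$ and orthonormal within a repetition. The net argument of Appendix~\ref{app:upper} therefore gives \eqref{eq:sparse-noise} with $C\sqrt\ell$ in place of $\tau$.

Take the level $\kappa$ with $\kappa$ heavy coordinates, as in that appendix. If a group contains a heavy coordinate $j$, at least one of the two values of $\epsilon_j$ gives $\ip{v}{\ts}^2\ge1/(a\kappa\ell)$. The same two cases as before then show that $\sigma^2\ge\lambda^2M/(2d\ell)\ge\ell^4k/2$ with probability $1-o(1)$. By \eqref{eq:selection}, the alignment is $1-O(\ell^{-3/2})$. If $\lambda\ge\ell^3k$, then $M\le d/k$ and no exhaustive search is needed.
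\end{proof}

\end{document}
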